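# THE HEIGHT AT WHICH A TREE FORCES A LADDER: $T(2)=2$ AND $T(3)=3$ FROM ONE INEQUALITY AND A SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T(k)$ be the least $t$ such that, for every $\delta>0$, every $[0,1]$-valued function admitting a $(t,2\delta)$-tree admits a non-uniform $(k,\delta)$-ladder, in the sense of Conant and Terry. A recent paper of Korea Superintelligence Labs proves $T(2)=2$, $T(3)=3$ and $T(k)\geq k$. Its main step, the bound $T(3)\leq 3$, is an analysis of four cases located by an SMT solver. We give a proof with no case analysis. Once the first row and the thresholds of a ladder are set aside, the problem is symmetric under $f\mapsto -f$, and one inequality together with its mirror image settles it. Separately, we show that $T(4)\geq 5$ and that $T(4n)>2^{n/2}$ for all $n\geq1$. This answers negatively that paper's question of whether $T(k)=k$ for every $k$.

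## 1. Introduction

1.1. **Trees and ladders.** We write $2^t$ for the binary strings of length $t$ and $2^{<t}$ for the shorter ones. The empty string is $\varnothing$, concatenation is written by juxtaposition, and $\sigma\sqsubseteq\eta$ means that $\eta$ extends $\sigma$. Fix $f\colon X\times Y\to[0,1]$. We call elements of $X$ *rows* and elements of $Y$ *leaves*. The following notions are Definitions 1.2 and 1.4(1) of Conant and Terry [1].

A *$(t,s)$-tree* for $f$ is given by $x_\sigma\in X$ and $r_\sigma\in[0,1]$ for $\sigma\in2^{<t}$, and $y_\eta\in Y$ for $\eta\in 2^t$, subject to

$$\sigma0\sqsubseteq\eta\implies f(x_\sigma,y_\eta)\leq r_\sigma,\qquad \sigma1\sqsubseteq\eta\implies f(x_\sigma,y_\eta)\geq r_\sigma+s.$$

A *$(k,\delta)$-ladder* for $f$ is given by $x_i\in X$, $y_i\in Y$ and $r_i\in[0,1]$ for $1\leq i\leq k$, subject to

$$j<i\implies f(x_i,y_j)\leq r_i,\qquad j\geq i\implies f(x_i,y_j)\geq r_i+\delta.$$

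The ladder is *non-uniform* in that its thresholds $r_i$ need not agree. The quantity we study was introduced in [2], which we call the source.

**Definition 1.** For $k\geq1$, $T(k)$ is the least $t\geq1$ such that, for all $X$, $Y$ and $\delta>0$, every $f\colon X\times Y\to[0,1]$ admitting a $(t,2\delta)$-tree admits a $(k,\delta)$-ladder.

1.2. **The theorem being reproved, and earlier work.** For relations, the extraction of ladders from trees is due to Shelah, with an exponential bound by Hodges [3]. Terry [4, Theorem 1.1] has recently shown that height $O(k^6)$ suffices for relations. For $[0,1]$-valued functions, Theorem 1.11 of [1] gives $T(k)\leq\binom{2k}{k}-1$, which is $5$ at $k=2$ and $19$ at $k=3$. The source found the true values.

**Theorem 2** ([2], Theorems 11, 12, 14 and Corollaries 15, 16)**.** *$T(2)=2$, $T(3)=3$, and $T(k)\geq k$ for every $k\geq1$.*

The difficulty lies in $T(3)\leq3$. The only earlier proof we know is the source's. It splits on three entries that the tree leaves unconstrained, and in each of four cases it chooses leaves, rows and thresholds and checks the resulting ladder.

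1.3. **Results.** Sections 2–4 prove Theorem 2 from the definitions. The idea at $k=3$ is as follows. Let $a,b,c,d$ be the leaves in the right half of a tree of height $3$, in their natural order. If they carry no ladder, one inequality shows that some row puts $b$ above all the other three. By symmetry, some row puts $c$ below all the other three. But then $(c,a,b)$ carries a ladder.

Section 5, which the proof of Theorem 2 does not use, shows that the pattern ends there.

| $k$ | $2$ | $3$ | $4$ | $4n$ |
|---|---|---|---|---|
| $T(k)$ in [2] | $2$ | $3$ | $\geq4$ | $\geq4n$ |
| $T(k)$ here | $2$ | $3$ | $\geq5$ | $\geq 4n$ and $>2^{n/2}$ |

1.4. **What is simplified and what is kept.** A ladder is not a symmetric object, because its first row has no counterpart at the other end. We deal with that row and with all the thresholds once, for every $k$ (Lemma 3). What remains is immediate at $k=2$ and self-dual at $k=3$. The source's five explicit ladders thus become a single construction, and its four cases become the single estimate (1).

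We keep the source's choice of four leaves and its use of the root as the first row. Our final triple $(c,a,b)$ also occurs in its Case B3. Its example for $T(k)\geq k$ is already elementary, and we reproduce it with a direct verification.

## 2. Preliminaries

Fix $\delta>0$ and $f\colon X\times Y\to\mathbb R$. For nonempty finite $A,B\subseteq Y$, write $A\prec B$ if some row $x$, called a *witness*, satisfies

$$f(x,u)+\delta\leq f(x,v)\qquad\text{for all }u\in A,\ v\in B.$$

This relation passes to nonempty subsets of $A$ and $B$. We omit the braces around a single leaf. A *$k$-chain* is a sequence $(y_1,\dots,y_k)$ of leaves such that

$$\{y_1,\dots,y_{i-1}\}\prec\{y_i,\dots,y_k\}\qquad\text{for }2\leq i\leq k.$$

Thus $(u,v,w)$ is a chain when $u\prec\{v,w\}$ and $\{u,v\}\prec w$. Replacing $f$ by $-f$ reverses $\prec$, so the chains for $-f$ are the chains for $f$ read backwards.

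**Lemma 3** (Chains give ladders)**.** *Suppose $f\colon X\times Y\to[0,1]$ admits a $(t,2\delta)$-tree whose right half $\{y_\eta:1\sqsubseteq\eta\}$ contains a $k$-chain. Then $f$ admits a $(k,\delta)$-ladder.*

*Proof.* Use the chain $(v_1,\dots,v_k)$ as the leaves of the ladder. For the first row take the root $x_\varnothing$ with threshold $r_\varnothing$; it is at least $r_\varnothing+2\delta$ on the whole right half. For row $i\geq2$ take a witness $x$ of $\{v_1,\dots,v_{i-1}\}\prec\{v_i,\dots,v_k\}$, with threshold $\max_{j<i}f(x,v_j)\in[0,1]$. $\square$

## 3. The upper bounds: one inequality and its mirror image

**Lemma 4** (Four leaves)**.** *Let $f\colon X\times Y\to\mathbb R$ and $\delta>0$. Suppose that leaves $a,b,c,d$ and rows $p,q$ satisfy*

$$\{a,b\}\prec\{c,d\},\qquad f(p,a)+2\delta\leq f(p,b),\qquad f(q,c)+2\delta\leq f(q,d).$$

*Then $\{a,b,c,d\}$ contains a $3$-chain.*

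*Proof.* Suppose not, and let $y\in\{c,d\}$. Since $\{a,b\}\prec y$ and $(a,b,y)$ is not a chain, $p$ does not witness $a\prec\{b,y\}$. The failure must occur at $y$, so

$$f(p,y)<f(p,a)+\delta\leq f(p,b)-\delta.\tag{1}$$

Hence $p$ witnesses $\{a,c,d\}\prec b$.

The hypotheses and the absence of a $3$-chain are preserved when $(f;a,b,c,d;p,q)$ is replaced by $(-f;d,c,b,a;q,p)$. So we also have $c\prec\{a,b,d\}$. Then $(c,a,b)$ is a chain, a contradiction. $\square$

**Theorem 5.** *Let $k\in\{2,3\}$ and $\delta>0$. If $f\colon X\times Y\to[0,1]$ admits a $(k,2\delta)$-tree, then it admits a $(k,\delta)$-ladder.*

*Proof.* By Lemma 3 we need only a $k$-chain in the right half. For $k=2$, the node $x_1$ witnesses $y_{10}\prec y_{11}$. For $k=3$, it witnesses $\{y_{100},y_{101}\}\prec\{y_{110},y_{111}\}$, and Lemma 4 applies to these four leaves with $p=x_{10}$ and $q=x_{11}$. $\square$

*Remark 6.* Remark 4 of [2] extends these bounds to real-valued $f\leq1$, with thresholds still in $[0,1]$. This follows from Theorem 5 applied to $f^+=\max(f,0)$, since a tree for $f$ is a tree for $f^+$ and a ladder for $f^+$ is a ladder for $f$.

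## 4. The lower bound, and the exact values

**Theorem 7** ([2], Theorem 14)**.** *$T(k)\geq k$ for every $k\geq1$.*

*Proof.* Given $t\geq1$, let $X=\{1,\dots,t\}$ and $Y=2^t$, and let $f(i,\eta)$ be the $i$-th bit of $\eta$. Then $x_\sigma=|\sigma|+1$, $y_\eta=\eta$, $r_\sigma=0$ is a $(t,1)$-tree. In a $(k,\frac12)$-ladder every threshold lies in $[0,\frac12]$, because $r_i+\frac12\leq f(x_i,y_i)\leq1$. So $f(x_i,y_j)$ is $0$ for $j<i$ and $1$ for $j\geq i$. The $k$ rows are therefore distinct, which forces $t\geq k$. $\square$

Theorems 5 and 7 together prove Theorem 2.

## 5. The equality $T(k)=k$ does not persist

The source asks in its §7.5 whether $T(4)=4$, and whether $T(k)=k$ for all $k$. One family of examples answers both questions.

5.1. **The construction.** Colour each pair of distinct levels from $\{0,\dots,t-1\}$ red or blue. Let $\sigma\wedge\eta$ be the longest common initial segment of $\sigma$ and $\eta$. Define $g\colon2^{<t}\times2^t\to[0,1]$ by

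$$g(\sigma,\eta)=\begin{cases}0&\sigma0\sqsubseteq\eta,\\ 1&\sigma1\sqsubseteq\eta,\\ 2/3&\sigma\not\sqsubseteq\eta\text{ and }\{|\sigma\wedge\eta|,|\sigma|\}\text{ is red},\\ 1/3&\sigma\not\sqsubseteq\eta\text{ and }\{|\sigma\wedge\eta|,|\sigma|\}\text{ is blue}.\end{cases}$$

For any colouring, $x_\sigma=\sigma$, $y_\eta=\eta$, $r_\sigma=0$ is a $(t,1)$-tree for $g$. We write a $(k,\frac12)$-ladder for $g$ as $(\sigma_i),(\eta_i),(r_i)$. As before, $0\leq r_i\leq\frac12$. Its leaves are distinct, since $\sigma_j$ takes different values at $\eta_i$ and $\eta_j$ when $i<j$.

5.2. **Height four.**

**Proposition 8.** *$T(4)\geq5$.*

*Proof.* By Theorem 7 it suffices to rule out $t=4$. Colour $\{2,3\}$ red and every other pair blue. A *block* is the set of four leaves extending a string $\beta$ of length $2$. For each row other than the root, the leaves where it is at least $\frac12$ lie in a single block. Only three rows are nonconstant on the block of $\beta$:

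| | $\beta00$ | $\beta01$ | $\beta10$ | $\beta11$ |
|---|---|---|---|---|
| $\beta$ | $0$ | $0$ | $1$ | $1$ |
| $\beta0$ | $0$ | $1$ | $2/3$ | $2/3$ |
| $\beta1$ | $2/3$ | $2/3$ | $0$ | $1$ |

Suppose $g$ admits a $(4,\frac12)$-ladder. The row $\sigma_1$ is at least $\frac12$ on all four of its leaves, so they share their first bit. Hence $\sigma_2$, which is not constant on them, is not the root. It follows that $\eta_2,\eta_3,\eta_4$ lie in one block, say that of $\beta$.

The row $\sigma_4$ is nonconstant on this block and is at most $\frac12$ at both $\eta_2$ and $\eta_3$. By the table, $\sigma_4=\beta$, $\{\eta_2,\eta_3\}=\{\beta00,\beta01\}$ and $\beta1\sqsubseteq\eta_4$. Since $\sigma_3$ distinguishes $\eta_2$ from $\eta_3$, it is $\beta0$. Thus $r_3\leq g(\beta0,\eta_4)-\frac12=\frac16$, so the row $\beta0$ vanishes at both $\eta_1$ and $\eta_2$. But it vanishes at only one leaf. $\square$

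5.3. **Exponential growth.**

**Proposition 9.** *$T(4n)>2^{n/2}$ for every integer $n\geq1$.*

*Proof.* Let $1\leq t\leq2^{n/2}$. Call a set of $2n$ levels *bad* if the $n^2$ pairs joining its $n$ smallest elements to its $n$ largest all have the same colour. Under a uniformly random colouring, the expected number of bad sets is

$$\binom{t}{2n}2^{1-n^2}<t^{2n}2^{-n^2}\leq1.$$

Fix a colouring with no bad set, and suppose $g$ admits a $(4n,\frac12)$-ladder.

If $r_i<\frac13$, then $g(\sigma_i,\eta_j)$ is $0$ for $j<i$ and at least $\frac23$ for $j\geq i$. If $r_i\geq\frac13$, it is at most $\frac13$ for $j<i$ and $1$ for $j\geq i$. Among the indices $2,\dots,4n$, some $2n$ are of the same kind. Keep their rows and leaves, together with $\eta_1$. Complementing all bits and exchanging the colours turns $g$ into $1-g$ and creates no bad set. Doing this and reversing the retained sequences turns the second kind into the first. So we may assume there are rows $\tau_1,\dots,\tau_{2n}$ and leaves $\zeta_0,\dots,\zeta_{2n}$ with

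$$g(\tau_i,\zeta_j)=0\quad(j<i),\qquad g(\tau_i,\zeta_j)\geq\tfrac23\quad(j\geq i).$$

In particular, $\tau_i0\sqsubseteq\zeta_j$ exactly when $j<i$. Setting $s_i=|\tau_i|$ and $m_i=|\zeta_0\wedge\zeta_i|$, we obtain

$$s_1\geq m_1>s_2\geq m_2>\dots>s_{2n}\geq m_{2n}.$$

Let $1\leq i\leq n<j\leq 2n$. Since $\tau_i\sqsubseteq\zeta_0$ and $m_j<s_i$, we have $\tau_i\not\sqsubseteq\zeta_j$ and $|\tau_i\wedge\zeta_j|=m_j$. As $g(\tau_i,\zeta_j)\geq\frac23$, the pair $\{m_j,s_i\}$ is red. Hence $\{s_1,\dots,s_n,m_{n+1},\dots,m_{2n}\}$ is bad, a contradiction. $\square$

5.4. **What is open.** By Proposition 9, the polynomial bound of [4] for relations has no analogue for $[0,1]$-valued functions at tree scale $2\delta$ and ladder scale $\delta$. We do not determine $T(4)$. Nor do we decide whether $T(k)=O(2^k)$, which is Question 3.3 of [1].

## 6. Verification

Every proof above is complete as written and uses neither a solver nor a cited theorem. The source reports a Lean formalisation of its proof of Theorem 2. The present arguments have not been formalised.

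## Acknowledgement of provenance

Trees and non-uniform ladders are taken from [1]. Theorem 2, the restriction to the right half of the tree, the comparison of a free entry with the middle of a gap of width $2\delta$, and the example in Theorem 7 are from [2]; the midpoint comparison is also used in [1]. Eliminating thresholds by taking a maximum appears in [2, §7.1], where it serves the solver encoding. For relations, our chains are the leaf sequences of the symmetric ladders of [4, Definition 2.8], and Lemma 4.3 of that paper also combines ladders from the two sides of a row.

In Section 5, placing intermediate values in the free entries follows Proposition 3.4 of [1], and the random colouring is Erdős's argument [5]. Proposition 8 was prompted by a solver result in [2, §7.2], that height $3$ does not force a ladder of length $4$ even when the condition $r_1\geq0$ is dropped.

The contributions of this paper are the proof of the upper bounds through the self-dual Lemma 4, and Propositions 8 and 9.

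## References

[1] G. Conant and C. Terry, *Encoding orders and trees in real-valued functions*, `arXiv:2607.21761` (July 2026).

[2] Korea Superintelligence Labs, *The exact height at which a tree forces a ladder: $T(2)=2$ and $T(3)=3$ for non-uniform $(k,\delta)$-ladders*, manuscript dated 3 September 2026.

[3] W. Hodges, *Encoding orders and trees in binary relations*, Mathematika **28** (1981), no. 1, 67–71. Cited for background, through Theorem 1.6 of [1].

[4] C. Terry, *A polynomial bound on Shelah 2-rank*, `arXiv:2612.17912` (December 2026). Its introduction also announces a bound of $O(k\log^2k)$ for relations.

[5] P. Erdős, *Some remarks on the theory of graphs*, Bull. Amer. Math. Soc. **53** (1947), 292–294.
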